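# On the Distribution-Free Capacity of a Formal Neuron at Small Error Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A formal neuron with $n$ weights is to make $m$ random decisions on points in general position, and may err on any $\epsilon m$ of them. Venkatesh and Psaltis showed that, wherever the points lie, $m$ may be as large as $2n/(1-2\epsilon)$. We prove that $m$ may be as large as $2n/(1-4\epsilon+K\epsilon^2)$, where $K$ is an absolute constant. For points on the moment curve and $0<\epsilon\le 1/6$, the capacity is exactly $2n/(1-4\epsilon)$. The largest capacity that general position alone guarantees is therefore $(2+8\epsilon+O(\epsilon^2))n$, with $n\to\infty$ first and then $\epsilon\to0$. This doubles the previously guaranteed first-order gain, and the coefficient $8$ cannot be raised. It also follows that, for every $0<\epsilon<1/2$, choosing the errors gives a strictly larger capacity than placing them at random.**

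***Index Terms*—Capacity, dual total correlation, error tolerance, formal neurons, general position, moment curve.**

## I. Introduction

A formal neuron classifies a point of $\mathbb R^n$ by the sign of a weighted sum of its coordinates. Schläfli's counting theorem (cf. Cover [2] and Wendel [3]) shows that it can store about $2n$ random decisions on points in general position, regardless of where the points lie.

Venkatesh and Psaltis [1] asked how this number grows when a fraction $\epsilon$ of the decisions may be wrong. In their *random error protocol*, about $2\epsilon m$ points are picked blindly and ignored, and the capacity is $2n/(1-2\epsilon)$. In their *exhaustive error protocol*, the errors may be placed wherever they help most. For this protocol they obtained $2n/(1-2\epsilon)$ as a lower bound [1, Theorem 3.4], together with an upper bound linear in $n$ [1, Theorem 3.5]. The lower bound makes no use of the freedom to choose the errors.

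Much of the other work on this problem assumes a particular law for the points. For Gaussian patterns, Stojnic [5] proved that the replica prediction of Gardner and Derrida [4] is an upper bound, and a variational formula for the free energy is now available [6]. Distribution-free face counts for random cones and Gale diagrams [7], [8] give first-moment estimates, which bear on the upper bound. In the dual language of neighborly reorientations, arbitrary configurations are compared with the moment curve by Roudneff [9] and in [10], [11]. The asymptotic comparison in [11] keeps $m-n$ and the number of errors fixed, whereas here both are proportional to $n$. We know of no earlier distribution-free improvement of $2n/(1-2\epsilon)$ for small fixed $\epsilon$.

Under the assumptions of [1], namely general position and invariance under reflection of the points, we prove the following.

- There is an absolute constant $K$ such that $2n/(1-4\epsilon+K\epsilon^2)$ is a lower capacity function for the exhaustive protocol (Theorem 3.7). This is the main result, and it is of interest for small $\epsilon$.
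- The result is best possible up to the term in $\epsilon^2$. On the moment curve, $2n/(1-4\epsilon)$ is an upper capacity function for $\epsilon<1/4$ (Theorem 3.1).
- For every $0<\epsilon<1/2$, the exhaustive protocol has a lower capacity function exceeding $2n/(1-2\epsilon)$ by a factor greater than one that depends only on $\epsilon$ (Corollary 3.8).

The proof starts from a uniformly chosen error-free set of decisions and resamples its bits until they are independent. For an arbitrary law on the cube, relative entropy is only guaranteed to decay like $e^{-2s}$ in the time $s$. For this law we show that it decays essentially like $e^{-4s}$. The doubled rate halves the number of errors.

Several ingredients come from elsewhere. The geometric input is an inequality of Wagner and Welzl [12]. The information-theoretic input is a variant of Austin's decomposition theorems [13], [14]. In Gaussian space, Fathi, Indrei, and Ledoux [15] obtained faster entropy decay for centered laws satisfying a Poincaré inequality. Bounding a distance by the entropy dissipated along a semigroup is the method of Otto and Villani [16].

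Section II sets up the problem, Section III contains the theorems and their proofs, and two auxiliary lemmas are placed in the Appendix.

We write $\mathbb B=\{-1,1\}$ and $[m]=\{1,\dots,m\}$. The restriction of a vector $x$ to $S\subseteq[m]$ is $x_S$, and $x_{-i}$ omits coordinate $i$. Entropy $H$, mutual information $I$, and relative entropy $\mathrm{KL}$ are in nats. The constants $C,C_0,C_1,C_2$ and those implied by $O(\cdot)$ are absolute. For $|a|\le1$ we put

$$\varphi(a)=\tfrac{1+a}{2}\ln(1+a)+\tfrac{1-a}{2}\ln(1-a)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.$$

Comparing power series gives

$$a^2\le 2\varphi(a)\le a\operatorname{artanh}a. \tag{1}$$

## II. Error Tolerance

An $m$-set $U=(u^1,\dots,u^m)$ in $\mathbb R^n$, $n\ge1$, is in *general position* if any $n$ or fewer of its points are linearly independent. A weight vector $w$ makes the decision $x_i\in\mathbb B$ correctly if $x_i\langle w,u^i\rangle>0$. Ties thus count as errors. For $w\ne0$ this loses nothing, since there are at most $n-1$ ties and a small change of $w$ resolves them in any desired way.

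Let $T=T(U)\subseteq\mathbb B^m$ be the set of decision vectors that can be realized without error. Schläfli's theorem [2], [3] states that

$$|T|=2\sum_{k=0}^{n-1}\binom{m-1}{k}. \tag{2}$$

The least number of errors with which $x\in\mathbb B^m$ can be realized is its Hamming distance $\Delta_U(x)$ from $T$. Let $\bar\Delta(U)$ be the mean of $\Delta_U(x)$ for uniform $x$. Changing one decision changes $\Delta_U$ by at most one, so the bounded differences inequality [18] gives

$$\mathbf P\{|\Delta_U(x)-\bar\Delta(U)|\ge t\}\le 2e^{-2t^2/m}. \tag{3}$$

For $S\subseteq[m]$, let $U_S$ be the corresponding subset of the points and write $\Delta_S(x)=\Delta_{U_S}(x_S)$, with $\Delta_\emptyset=0$. Perturbing the weights shows that $T(U_S)$ is the projection of $T(U)$ onto $S$. Hence, for $i\in S$,

$$\Delta_S(x)-\Delta_{S\setminus i}(x)\in\{0,1\},\quad\text{and it is $0$ for at least one value of } x_i. \tag{4}$$

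In particular, adding points cannot decrease $\bar\Delta$.

Following [1], we consider fixed decisions and random points. The joint law of the points is *admissible* if they are almost surely in general position and the law is unchanged when any one point is replaced by its negative. Multiplying the points by independent fair signs and conditioning on the original points reduces this model to a fixed $U$ with uniform decisions. The exhaustive protocol concerns the following attribute.

> Event $\mathcal G_\epsilon(n,m)$: Some weight vector makes at most $\epsilon m$ errors.

In [1] the allowance is $\epsilon m[1+o(1)]$. All our estimates have slack proportional to $m$, so the difference is immaterial.

*Definition 2.1:* Fix an admissible law for each $n$ and $m$. A sequence $c_n$ is a *lower capacity function* for $\mathcal G_\epsilon$ if, for each $0<\lambda<1$, $\mathbf P\{\mathcal G_\epsilon(n,m)\}\to1$ as $n\to\infty$ with $m\le(1-\lambda)c_n$. It is an *upper capacity function* if, for each such $\lambda$, this probability tends to $0$ when $m\ge(1+\lambda)c_n$. It is a *capacity function* if it is both.

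*Definition 2.2:* The *distribution-free capacity* $\alpha(\epsilon)$ is the supremum of the numbers $\alpha$ such that $\alpha n$ is a lower capacity function for every choice of admissible laws.

In this notation, Theorem 3.4 of [1] reads $\alpha(\epsilon)\ge2/(1-2\epsilon)=2+4\epsilon+O(\epsilon^2)$ for small $\epsilon$.

## III. Capacity Functions

### A. The Moment Curve

We begin with the example that limits any distribution-free result.

*Theorem 3.1:* Let $u^i=\pm(1,t_i,\dots,t_i^{n-1})$, where $t_1<\dots<t_m$ and the signs are independent and fair. Then $2n/(1-4\epsilon)$ is an upper capacity function for $0<\epsilon<1/4$, and a capacity function for $0<\epsilon\le1/6$.

*Proof:* The law is admissible by Vandermonde's determinant. Transfer the signs to the decisions. A weight vector is then a polynomial of degree less than $n$, so $T$ consists of the sequences with at most $n-1$ sign changes.

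For uniform $x$, the $m-1$ indicators of a sign change are independent fair bits, so with high probability there are $m/2+o(m)$ changes. Altering one decision removes at most two. Thus $\Delta_U(x)\ge(m-2n)/4-o(m)$, which proves the first claim.

For the second claim we may assume $m>n$. Two adjacent sign changes are removed by altering the decision between them, and no other indicator is affected. A maximal run of $\ell$ consecutive changes contains $\lfloor\ell/2\rfloor$ disjoint adjacent pairs. The total number of these pairs has mean

$$m\sum_{\ell\ge1}\lfloor\ell/2\rfloor2^{-\ell-2}+o(m)=m/6+o(m),$$

and it is concentrated by bounded differences. For $\epsilon\le1/6$, at most $\epsilon m$ alterations therefore leave $(1/2-2\epsilon)m+o(m)$ changes. This is less than $n$ when $m\le(1-\lambda)2n/(1-4\epsilon)$ and $n$ is large. ■

### B. Error-Free Decisions with Bias

From now on $U$ is any $m$-set in general position. For $a\in[-1,1]^m$, let $P_a$ be the law of independent decisions with means $a_i$. The next lemma limits how much a bias can raise the probability of error-free storage.

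*Lemma 3.2:* For $0\le\theta\le1$ and $a\in[-1,1]^m$,

$$\ln P_a(T)\le\theta n+m\ln\frac{1+e^{-\theta}}2+C_0\sum_{i=1}^m\left(\theta a_i^2+\theta^2|a_i|\right).$$

*Proof:* By reflecting points we may assume that all $a_i\ge0$. Discarding the points with $a_i>1/2$ can only increase the probability. Each discarded point removes one term $\ln[(1+e^{-\theta})/2]\ge-\theta/2\ge-2\theta a_i^2$ from the bound. Taking $C_0\ge2$, it therefore suffices to treat $0\le a_i\le1/2$.

Generate the decisions as follows. Put each $i$ in a set $R$ independently with probability $a_i$, set $x_i=1$ on $R$, and toss fair coins off $R$. Also let $A$ be a uniformly random subset of $[m]\setminus R$, and put $N=R\cup A$. Let $\mathcal E$ be the event that either $|N|\le n$, or $R\neq\emptyset$ and some $w$ satisfies

$$\langle w,u^i\rangle>0\quad(i\in R),\qquad\langle w,u^i\rangle=0\quad(i\in A). \tag{5}$$

We claim that $P_a(T)\le\mathbf P\{\mathcal E\}$. For a convex set $Q\subseteq\mathbb R^n$ and $J\subseteq[m]$, let $f(Q,J)$ count the strict sign patterns on $J$ realized by weights in $Q$. Fix $i\in J$. If a pattern on $J\setminus i$ is realized with both signs at $i$, then by convexity it is realized in $Q\cap(u^i)^\perp$. This gives the usual recursion

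$$f(Q,J)\le f(Q,J\setminus i)+f\big(Q\cap(u^i)^\perp,J\setminus i\big).$$

By induction, $f(Q,J)$ is at most the number of sets $A\subseteq J$ for which $Q$ contains a vector orthogonal to all $u^i$, $i\in A$. Given $R\ne\emptyset$, apply this with $J=[m]\setminus R$ and $Q=\{w:\langle w,u^i\rangle>0,\ i\in R\}$. Given $R=\emptyset$, use instead $P_0(T)\le\mathbf P\{\mathrm{Bin}(m,1/2)\le n\}$, which follows from (2). The claim is proved.

Now condition on $N$, and suppose that $j=|N|-n\ge1$. Take a basis of the linear dependencies among $(u^i)_{i\in N}$ as the rows of a matrix, and call its columns $g^i\in\mathbb R^j$. This is the Gale transform: the dependencies among the $g^i$ are exactly the vectors $(\langle w,u^i\rangle)_{i\in N}$. A nonzero vector of this form has at most $n-1$ zeros, so any $j$ of the $g^i$ are independent. On $\mathcal E$, (5) gives a dependency that is positive on $R$ and zero elsewhere. Hence $|R|>j$, and the origin is interior to the convex hull of $\{g^i:i\in R\}$.

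Put $h_i=\operatorname{artanh}a_i$. Given $N$, its elements belong to $R$ independently, with probabilities $2a_i/(1+a_i)=1-e^{-2h_i}$. Thus $R$ is distributed as the set of indices seen in $M$ independent draws from $N$ with probabilities proportional to $h_i$, where $M$ is Poisson with mean $2\sum_{i\in N}h_i$. Lemma A.1 and Poisson thinning yield

$$\mathbf P\{\mathcal E\mid N\}\le\mathbf P\Big\{\mathrm{Poisson}\Big(\sum_{i\in N}h_i\Big)\ge|N|-n\Big\}.$$

This also holds, trivially, when $|N|\le n$.

The indicators $\xi_i$ of $i\in N$ are independent with means $(1+a_i)/2$. Let $\pi_i$ be further independent Poisson variables with means $h_i$. By Markov's inequality,

$$P_a(T)\le\mathbf P\Big\{\sum_i\xi_i(1-\pi_i)\le n\Big\}\le\exp\Big(\theta n+\sum_iG(\theta,a_i)\Big),$$

where

$$G(\theta,a)=\ln\Big[\frac{1-a}2+\frac{1+a}2\exp\big((e^\theta-1)\operatorname{artanh}a-\theta\big)\Big].$$

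The function $G$ is smooth on $[0,1]\times[0,1/2]$. We have $G(0,a)=0$ and

$$\partial_\theta G(0,a)=\tfrac{1+a}2(\operatorname{artanh}a-1)=-\tfrac12+O(a^2).$$

So $\partial_a\partial_\theta G$ vanishes at the origin and is $O(\theta+a)$. Integrating in both variables gives $G(\theta,a)\le G(\theta,0)+C_0\theta a(\theta+a)$, as required. ■

### C. Error-Free Decisions under Noise

In this subsection we write $n=(1/2-\delta)m$ and assume

$$\tfrac12m^{-1/10}\le\delta\le\delta_0, \tag{6}$$

where $\delta_0$ is a sufficiently small absolute constant. This forces $m$ to be large, so we may assume $\ln(2m+2)\le\delta^6m/2$. By (2) and the standard estimate $2^{-m}\binom mn\ge e^{-m\varphi(2\delta)}/(m+1)$,

$$P_0(T)\ge\frac{2n}m\,2^{-m}\binom mn\ge\exp\big(-m\varphi(2\delta)-\tfrac12\delta^6m\big). \tag{7}$$

Take $\theta=\ln\frac{1+2\delta}{1-2\delta}\le5\delta$ in Lemma 3.2. Its first two terms then add up to $-m\varphi(2\delta)$. Hence, for some $C_1\ge1$ and all $a\in[-1,1]^m$,

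$$\ln\frac{P_a(T)}{P_0(T)}\le\tfrac12\delta^6m+C_1\sum_i\left(\delta a_i^2+\delta^2|a_i|\right). \tag{8}$$

We also require $3C_1\delta_0<1$.

Let $X(0)$ be uniform on $T$. Let each coordinate, independently and at rate one, be replaced by a fresh fair bit. Denote by $\nu_s$ the law of $X(s)$, and by

$$D(s)=m\ln2-H(X(s))$$

its relative entropy with respect to the uniform law. The function $D$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$.

Fix $s>0$, write $X=X(s)$, and put $b_i=\mathbf E[X_i\mid X_{-i}]$. Let $\rho$ be the density of $\nu_s$ with respect to the uniform law, and let $\rho_i$ be its average over coordinate $i$. Then $\rho=\rho_i(1+b_ix_i)$ and $\partial_s\rho=\sum_i(\rho_i-\rho)$. Differentiating the mean of $\rho\ln\rho$ gives

$$-D'(s)=\sum_i\mathbf E[b_i\operatorname{artanh}b_i]. \tag{9}$$

*Lemma 3.3:* There is a constant $C_2>0$ such that, under (6) and for all $s\ge0$,

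$$D(s)\le\tfrac12m\gamma(s)^2,\qquad\text{where }\ \gamma(s)=2\delta e^{-2s}+C_2\delta^2e^{-s}.$$

*Proof:* We use the total correlation TC and the dual total correlation DTC, which are defined in the Appendix. Since $\mathbf E\varphi(b_i)=\ln2-H(X_i\mid X_{-i})$, (1) and (9) give

$$-D'\ge2\sum_i\mathbf E\varphi(b_i)=2D+2\,\mathrm{DTC}(X). \tag{10}$$

Put $\kappa=\kappa(s)=3C_1\delta e^s$, and define $s_1>0$ by $\kappa(s_1)=1$. Suppose first that $0<s\le s_1$, so that $e^{-s}\ge\delta$. For every $a\in[-1,1]^m$,

$$\mathbf E\prod_i(1+a_iX_i)=\mathbf E\prod_i\big(1+e^{-s}a_iX_i(0)\big)=\frac{P_{e^{-s}a}(T)}{P_0(T)}.$$

Apply (8), then $\delta^2e^{-s}|a_i|\le\frac12\delta e^sa_i^2+\frac12\delta^3e^{-3s}$, and then (1). The result is

$$\ln\mathbf E\prod_i(1+a_iX_i)\le\kappa\sum_i\varphi(a_i)+r,\qquad r=C_1\delta^3e^{-3s}m. \tag{11}$$

Let $\mu$ be any law on $\mathbb B^m$, with mean vector $a$. Use Gibbs' inequality $\mathrm{KL}(\mu\|\nu_s)\ge\mathbf E_\mu\ln F-\ln\mathbf E_{\nu_s}F$ with $F(x)=\prod_i(1+a_ix_i)$. Since $\mathbf E_\mu\ln F=\sum_i\varphi(a_i)$, (11) yields

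$$\mathrm{KL}(\mu\|\nu_s)\ge(1-\kappa)\sum_i\varphi(a_i)-r. \tag{12}$$

Take the variable $Z$ that Lemma A.2 supplies for $X$ and $\kappa$, and put $\Phi=\sum_i\mathbf E\varphi(\mathbf E[X_i\mid Z])$. Averaging (12) over the conditional laws of $X$ given $Z$ gives $I(X;Z)\ge(1-\kappa)\Phi-r$. Directly from the definitions, $\mathrm{TC}(X\mid Z)=D+I(X;Z)-\Phi$. Lemma A.2 therefore yields

$$\mathrm{DTC}(X)\ge(1-\kappa)D+I(X;Z)-(1-\kappa)\Phi\ge(1-\kappa)D-r.$$

Together with (10), this shows that $D'\le-(4-2\kappa)D+2r$ on $(0,s_1]$.

Set $y(s)=e^{4s}D(s)/(2\delta^2m)$. Then $y'\le2\kappa y+\kappa/3\le2\kappa(y+1)$. Since $D(0)=-\ln P_0(T)$, (7) gives $y(0)\le1+O(\delta^2)$. Because $\kappa'=\kappa$ and $\kappa\le1$,

$$y(s)\le(y(0)+1)e^{2\kappa(s)}-1\le1+O(\delta e^s),\qquad 0\le s\le s_1.$$

This proves the lemma on $[0,s_1]$ if $C_2$ is large enough.

For $s\ge s_1$, (10) and $\mathrm{DTC}\ge0$ give

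$$D(s)\le D(s_1)e^{-2(s-s_1)}=O\big(\delta^2e^{-2s_1}e^{-2s}m\big)=O\big(\delta^4e^{-2s}m\big),$$

which again suffices. ■

We now convert entropy decay into a count of errors. Noise creates errors, and we offset them by deleting points while the noise runs.

*Lemma 3.4:* Assume (6). Delete each point independently with probability $q$, and let $S$ index the survivors. Then

$$\mathbf E\,\bar\Delta(U_S)\le\tfrac14\delta m+|q-\delta|m+O(\delta^2m).$$

*Proof:* Independently of $X(\cdot)$ and of one another, let the points be deleted at the time-dependent rate $\gamma(s)$. Let $S(s)$ index the survivors at time $s$, and put

$$\psi(s)=\mathbf E\,\Delta_{S(s)}(X(s)).$$

We have $\psi(0)=0$ because $X(0)\in T$.

The pair $(X(s),S(s))$ is a finite Markov process, so $\psi'(s)$ is a sum over $i$ of the effects of resampling and of deleting coordinate $i$. Condition on $S=S(s)$ and on $X_{-i}$. Coordinate $i$ contributes nothing unless $i\in S$ and some value of $x_i$ makes the difference in (4) equal to one. By (4) there is at most one such value. Its conditional probability $p$ is at least $(1-|b_i|)/2$.

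In that case resampling contributes $1/2-p$ and deletion contributes $-\gamma p$. Their sum is at most

$$\tfrac12\big[(1+\gamma)|b_i|-\gamma\big]\le\frac{(1+\gamma)^2b_i^2}{8\gamma},$$

by the inequality $t-\gamma\le t^2/(4\gamma)$. Since $\gamma$ is decreasing, (1) and (9) give

$$\psi'(s)\le\frac{(1+\gamma(0))^2}{8}\cdot\frac{-D'(s)}{\gamma(s)}.$$

Integration by parts and Lemma 3.3 show that, for every $t$,

$$\int_0^t\frac{-D'}{\gamma}\,ds\le\frac{D(0)}{\gamma(0)}+\int_0^t\frac{D}{\gamma^2}(-\gamma')\,ds\le m\gamma(0).$$

As $\gamma(0)=2\delta+C_2\delta^2$, we obtain $\psi(t)\le\delta m/4+O(\delta^2m)$.

Let $t\to\infty$. Then $X(t)$ becomes uniform, and each point has been deleted with probability $q_0=1-\exp(-\delta-C_2\delta^2)=\delta+O(\delta^2)$. This proves the lemma for $q=q_0$. By (4) and a monotone coupling, replacing $q_0$ with $q$ changes the expectation by at most $|q-q_0|m$. ■

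### D. Epsilon Reliability

Lemma 3.4 concerns a random subset of the points, and we need a bound for the whole set. Write $U\setminus i$ for $U$ with $u^i$ deleted. For $n\ge2$, write $U/i$ for the *contraction* obtained by projecting the other points onto $(u^i)^\perp$. It is in general position in dimension $n-1$. The following inequality is an averaged form of the deletion–contraction recursion (cf. [9]–[11]).

*Lemma 3.5:* For $n\ge2$, we have $\bar\Delta(U)\le\frac12\bar\Delta(U\setminus i)+\frac12\bar\Delta(U/i)$.

*Proof:* Fix $x_{-i}$. By (4), the smaller of the two values of $\Delta_U(x)$ is $\Delta_{U\setminus i}(x_{-i})$. If $w\perp u^i$ realizes a strict sign pattern on the other points, then $w\pm\eta u^i$ realize both of its extensions for small $\eta>0$. So the larger value is at most $\Delta_{U/i}(x_{-i})$. ■

*Theorem 3.6:* There is an absolute constant $C\ge1$ such that every $m$-set $U$ in general position in $\mathbb R^n$, with $m\ge2n$, satisfies

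$$\bar\Delta(U)\le\frac{m-2n}4+C\,\frac{(m-2n)^2}m+Cm^{9/10}.$$

*Remark:* Ignoring $m-2n$ points blindly gives the leading term $(m-2n)/2$. The proof of Theorem 3.1 shows that the coefficient $1/4$ cannot be lowered.

*Proof:* Write $m-2n=2\delta m$. Since $\bar\Delta\le m$, we may assume that $m$ is above, and $\delta$ below, any given positive absolute constants. Suppose first that $m-2n\ge m^{9/10}$.

Mark each index independently with probability $4\delta$. Assign each marked index to $A$ or $B$ by a fair coin. Contract the points of $A$ and delete those of $B$. Whenever fewer than $n$ indices are marked, repeated use of Lemma 3.5 gives

$$\bar\Delta(U)\le\mathbf E\big[\bar\Delta((U/A)\setminus B)\ \big|\ A\cup B\big]. \tag{13}$$

Because $\delta^4m\ge m^{3/5}/16$, Hoeffding's inequality shows that the events $|A\cup B|\ge n$ and $\big||A|-2\delta m\big|>\delta^2m$ have probability $O(1/m)$. Excluding them costs $O(1)$ when we average (13).

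Fix $A$ with $\big||A|-2\delta m\big|\le\delta^2m$. The set $U/A$ has $m'=m-|A|$ points in dimension $n'=n-|A|=(1/2-\delta')m'$, where

$$\delta'=\frac{2\delta m+|A|}{2m'}=2\delta+O(\delta^2).$$

It satisfies (6), since $m'-2n'\ge m-2n\ge(m')^{9/10}$ and $\delta$ is small. Given $A$, the remaining indices fall in $B$ independently with probability

$$q=\frac{2\delta}{1-2\delta}=\delta'+O(\delta^2).$$

Lemma 3.4 bounds $\mathbf E[\bar\Delta((U/A)\setminus B)\mid A]$ by $\delta'm'/4+O(\delta^2m)$. Averaging (13) now gives $\bar\Delta(U)\le\delta m/2+O(\delta^2m)$, which is the desired bound.

If $m-2n<m^{9/10}$, add $\lceil2m^{9/10}\rceil$ points while keeping general position. The case just proved applies to the enlarged set and gives $\bar\Delta(U)=O(m^{9/10})$. ■

*Theorem 3.7:* There is an absolute constant $K>4$ such that, for every $0<\epsilon<1/2$ and every choice of admissible laws,

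$$\frac{2n}{1-4\epsilon+K\epsilon^2}$$

is a lower capacity function for $\mathcal G_\epsilon(n,m)$. Consequently, for $0<\epsilon<1/4$,

$$\frac{2}{1-4\epsilon+K\epsilon^2}\le\alpha(\epsilon)\le\frac2{1-4\epsilon},$$

and $\alpha(\epsilon)=2+8\epsilon+O(\epsilon^2)$ as $\epsilon\to0$.

*Proof:* Take $K=64C$. Fix $\lambda$, and let $m\le(1-\lambda)2n/(1-4\epsilon+K\epsilon^2)$. If $m\le n$, no errors are needed. If $n<m\le2n$, enlarge $U$ to $2n$ points. Theorem 3.6 then gives $\bar\Delta(U)=o(m)$.

If $m>2n$, then

$$0<1-2n/m\le4\epsilon-K\epsilon^2-\lambda'$$

for some $\lambda'>0$ depending only on $\lambda$ and $\epsilon$. By Theorem 3.6,

$$\frac{\bar\Delta(U)}m\le\epsilon-\frac{K\epsilon^2}4-\frac{\lambda'}4+16C\epsilon^2+o(1)=\epsilon-\frac{\lambda'}4+o(1).$$

Thus in every case (3) shows that $\mathcal G_\epsilon(n,m)$ fails with probability exponentially small in $n$, uniformly in $U$. The upper bound on $\alpha(\epsilon)$ is Theorem 3.1. ■

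The gain at small tolerance carries over to all tolerances.

*Corollary 3.8:* Let $0<\epsilon<1/2$ and $\eta=\min\{\epsilon,1/(8C)\}$. Then

$$\alpha(\epsilon)\ge\Big(1+\frac\eta4\Big)\frac2{1-2\epsilon}.$$

*Proof:* Put $m_0=\lfloor2n(1+\eta)\rfloor$. By Theorem 3.6, any $m_0$ or fewer points in general position need on average at most

$$\tfrac12\eta n+2C\eta^2n+o(n)\le\tfrac34\eta n+o(n)$$

errors. Since $\eta\le\epsilon$, (3) settles the range $n<m\le m_0$.

For $m>m_0$, choose the weights from the first $m_0$ decisions alone, avoiding ties. Each other decision is then wrong with probability $1/2$, so

$$\bar\Delta(U)\le\tfrac34\eta n+\tfrac12(m-m_0)+o(n)=\tfrac12m-\big(1+\tfrac\eta4\big)n+o(n).$$

If $m\le(1-\lambda)(1+\eta/4)\,2n/(1-2\epsilon)$, this is at most $\epsilon m-\lambda n+o(n)$, and (3) applies again. ■

## IV. Conclusion

Just beyond the error-free capacity, each permitted error lets a neuron take on, to first order, at least four more random decisions on any points in general position. Random placement of the errors yields two. The moment curve allows exactly four, so to first order in $\epsilon$ it is the least favorable configuration.

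We have not determined the second-order term of $\alpha(\epsilon)$, and we have not tried to optimize $K$. The upper bound in [1, Theorem 3.5], which must hold for the most favorable configurations as well, is not affected by these results.

## Appendix: Convex Hulls and Correlation

The first lemma is due to Wagner and Welzl [12, Corollary 3.7]; see also [19, Theorem 5]. They prove that the convex hull of $M\ge1$ independent points from an absolutely continuous law on $\mathbb R^j$ contains the origin with probability at most $\mathbf P\{\mathrm{Bin}(M-1,1/2)\ge j\}$. We need a form that allows atoms.

*Lemma A.1:* Let $j\ge1$ and $M\ge0$. For $M$ independent points from any one law on $\mathbb R^j$, the origin is interior to their convex hull with probability at most $\mathbf P\{\mathrm{Bin}(M,1/2)\ge j\}$.

*Proof:* The case $M=0$ is trivial. Otherwise the event is an open condition on the points. Add independent Gaussian noise of variance tending to zero, and apply the result just quoted together with Fatou's lemma. ■

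For a random vector $X\in\mathbb B^m$, the *total correlation* and *dual total correlation* are

$$\mathrm{TC}(X)=\sum_iH(X_i)-H(X),\qquad\mathrm{DTC}(X)=H(X)-\sum_iH(X_i\mid X_{-i}).$$

Both are nonnegative by the chain rule. Their conditional versions are averages over the conditioning variable. The idea of splitting a law so as to decrease its DTC is Austin's [13], [14]. The use of convex envelopes to obtain data processing inequalities is also known; see [17]. We prove the variant that we need.

*Lemma A.2:* For every random $X\in\mathbb B^m$ and every $0\le\kappa\le1$, there is a finite-valued variable $Z$, jointly distributed with $X$, such that

$$\mathrm{DTC}(X)\ge(1-\kappa)\,\mathrm{TC}(X\mid Z)+\kappa I(X;Z).$$

*Proof:* The function $\mathrm{DTC}-\kappa H$ is continuous on the simplex of laws on $\mathbb B^m$, so the convex hull of its graph is compact. Hence some finite-valued $Z$ minimizes $\mathrm{DTC}(X\mid Z)-\kappa H(X\mid Z)$. Comparison with a constant $Z$ gives

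$$\mathrm{DTC}(X)\ge\mathrm{DTC}(X\mid Z)+\kappa I(X;Z).$$

Let $Y$ have the law of $X$ given a value of $Z$ of positive probability. It remains to show that $\mathrm{DTC}(Y)\ge(1-\kappa)\mathrm{TC}(Y)$.

By minimality, no further splitting of the law of $Y$ lowers the average of $\mathrm{DTC}-\kappa H$. Written out, this says that every finite-valued $W$ jointly distributed with $Y$ satisfies

$$\sum_iI(W;Y_i\mid Y_{-i})\ge(1-\kappa)I(W;Y). \tag{14}$$

Fix $j\in[m]$, and for $S\subseteq[m]\setminus j$ put $f(S)=I(Y_j;Y_S)$. Given $Y$, draw $W$ afresh from the conditional law of $Y_j$ given $Y_S$. Then $I(W;Y)=f(S)$, and the terms of (14) with $i\notin S$ vanish. For $i\in S$,

$$I(W;Y_i\mid Y_{-i})=f(S)-I(W;Y_{-i})\le f(S)-f(S\setminus i).$$

Therefore $\sum_{i\in S}[f(S)-f(S\setminus i)]\ge(1-\kappa)f(S)$.

Let $S$ contain each index other than $j$ independently with probability $t$, and put $g_j(t)=\mathbf Ef(S)$. Differentiating this polynomial gives

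$$tg_j'(t)=\mathbf E\sum_{i\in S}[f(S)-f(S\setminus i)]\ge(1-\kappa)g_j(t).$$

Hence $g_j(t)\le t^{1-\kappa}g_j(1)$ for $0<t\le1$.

Order the coordinates by independent uniform times in $[0,1]$. Applying the chain rule in this order and averaging gives $\mathrm{TC}(Y)=\sum_j\int_0^1g_j(t)\,dt$. Also,

$$\sum_jg_j(1)=\sum_jI(Y_j;Y_{-j})=\mathrm{TC}(Y)+\mathrm{DTC}(Y).$$

It follows that $(2-\kappa)\mathrm{TC}(Y)\le\mathrm{TC}(Y)+\mathrm{DTC}(Y)$, as required. ■

## References

[1] S. S. Venkatesh and D. Psaltis, "On reliable computation with formal neurons," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, no. 1, pp. 87–91, 1992.

[2] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. 14, pp. 326–334, 1965.

[3] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, pp. 109–111, 1962.

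[4] E. Gardner and B. Derrida, "Optimal storage properties of neural network models," *J. Phys. A*, vol. 21, pp. 271–284, 1988.

[5] M. Stojnic, "Spherical perceptron as a storage memory with limited errors," arXiv:1306.3809, 2013.

[6] OpenAI, "The free energy of the spherical random perceptron," preprint, github.com/openai/math, Sept. 2026.

[7] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, pp. 522–541, 2010.

[8] R. Schneider, "Random Gale diagrams and neighborly polytopes in high dimensions," arXiv:2006.02156, 2020.

[9] J.-P. Roudneff, "Cells with many facets in arrangements of hyperplanes," *Discrete Math.*, vol. 98, pp. 185–191, 1991.

[10] R. Hernández-Ortiz, K. Knauer, and L. P. Montejano, "On $k$-neighborly reorientations of oriented matroids," arXiv:2306.00414, 2023.

[11] R. Hernández and L. P. Montejano, "New results on $k$-Roudneff's conjecture," arXiv:2509.20255, 2025.

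[12] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, vol. 26, pp. 205–219, 2001.

[13] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, pp. 1–119, 2018.

[14] T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272, 2018.

[15] M. Fathi, E. Indrei, and M. Ledoux, "Quantitative logarithmic Sobolev inequalities and stability estimates," *Discrete Contin. Dyn. Syst.*, vol. 36, pp. 6835–6853, 2016.

[16] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, pp. 361–400, 2000.

[17] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

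[19] B. Leroux, "The minimum neighborliness of a random polytope," arXiv:2307.05817, 2023.
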